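# The Critical Attack Radius for Dimension-Free Compression of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balda, Behboodi, Koep and Mathar bound the adversarial risk of $\ell_1$-normalized ReLU networks by compressing effectively sparse weights. Their bound requires the $\ell_\infty$ attack radius $\varepsilon$ and the margin $\gamma$ to satisfy $\varepsilon<\gamma/4$. We determine how far compression can go when no sparsity is assumed: the optimal condition is $\varepsilon<\gamma$.

In this range, every network of fixed depth on $n$ inputs compresses to a robust classifier of $O(\log n)$ bits, and the uncompressed network satisfies a dimension-free risk bound. The range is twice the one given by the Lipschitz constant. Conversely, for every fixed ratio $\varepsilon/\gamma>1$ and all small $\varepsilon$, two-layer networks require $\Omega(n)$ bits. This holds even if the compressed classifier is arbitrary and only needs adversarial risk below $1/2$. The same jump occurs for PAC-Bayes complexity and for the sample complexity of private robust learning. For general 1-Lipschitz activations the critical radius is $\gamma/2$.

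## 1 Introduction

Small perturbations of an input can change the prediction of a trained neural network [12]. Adversarial training removes many such errors from the training set [19], which raises the question of what can be guaranteed on new data. Compression is one way to answer it. If a network can be replaced by a classifier with a short description, then a union bound controls the risk of the replacement. Arora et al. [2] developed this argument for the standard risk, and Balda et al. [4] extended it to $\ell_\infty$ attacks.

The results of [4] treat linear classifiers and networks differently. A linear classifier with bounded $\ell_1$-norm is compressed at every attack radius, with no further assumption. A network is compressed under two assumptions: its weight matrices are effectively sparse, and $\varepsilon<\gamma/4$.

Up to which radius can a robust network be compressed using its norm alone? We show that there is a critical ratio of radius to margin, and we compute it. Below it, sparsity assumptions can be dropped. Above it, the description length jumps from logarithmic to linear in the input dimension, whichever compression algorithm is used.

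### 1.1 Related Work

The following lines of work are the closest to this paper.

- **Robust generalization bounds.** Yin et al. [25] and Khim and Loh [15] analyze surrogates of the adversarial loss of a network. For the exact loss, the general bounds of Awasthi et al. [3] and Mustafa et al. [22] are polynomial in the dimension. The bound of Xiao et al. [24] involves entrywise $\ell_1$-norms of whole weight matrices, which here measure joint sparsity. Under column norm constraints alone, the best dimension-free guarantee we know combines the Lipschitz constant with the standard bound of Golowich et al. [11]. It covers $\varepsilon<\gamma/2$.
- **The cost of robustness.** Nakkiran [23] and Li et al. [18] give tasks where robustness requires much more complex classifiers than accuracy does. Barsbey et al. [6] study how compressibility affects robustness. These works do not locate a threshold in the normalized margin.
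- **Tools for the upper bound.** Sampling the paths of a deep network appears in Barron and Klusowski [5], and the recursive tree approximation in E and Wojtowytsch [17]. The evaluation point in Lemma 1 is Baumann's optimal center from interval analysis [7]. We add a mean-zero correction which keeps this point nearly optimal for attacking the *sampled* network.
- **Tools for the lower bound.** Our distributions are inspired by hidden matching problems [10] and by the use of expansion in integrality gaps [9]. We couple them by Moser's flow method [21] and finish with an argument in the spirit of Kleitman's diameter theorem [16]. The idea that an adversary who sees the randomness forces deterministic lower bounds appears in white-box streaming [1]. The connection between description length and privacy is due to [14, 8].

### 1.2 Our Contributions

Our results for normalized ReLU networks are the following.

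- For $\varepsilon<\gamma$, networks of any width compress to $O(\log n)$ bits, where the constant depends on the depth and on $\gamma-\varepsilon$ (Theorem 1).
- In the same range, the original network has generalization error $O\big((\gamma-\varepsilon)^{-1}\sqrt{(d+\log n)/m}\big)$ for a fixed number of classes (Theorem 2).
- The constant in the condition $\varepsilon<\gamma$ cannot be improved for any compression scheme. Beyond it, $\Omega(n)$ bits are needed. On the hard distributions, no classifier that reads $o(n)$ coordinates has adversarial risk below $1/2$ (Theorem 3).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. As in [4], $\|W\|_{1,\infty}$ is the largest $\ell_1$-norm of a column of $W$. The matrix $|W|$ contains the absolute values of its entries. For $e\subseteq[n]$, the vector $x_e$ is the restriction of $x$ to $e$, and $\bar x_e$ is the mean of its entries. Logarithms are natural.

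## 2 Problem Setup

Inputs lie in $[-1,1]^n$, labels lie in $[K]$, and $0\le\varepsilon\le1$. A *normalized network* of depth $d$ is given by
$$x^0=x,\qquad x^j=\phi\big((W^j)^{\mathsf T}x^{j-1}\big),\qquad f(x)=x^d\in\mathbb R^K,\qquad \|W^j\|_{1,\infty}\le1 .$$
The widths are arbitrary. The activation $\phi$ is fixed and 1-Lipschitz, with $\phi(0)=0$. We set
$$\omega=1\ \text{ if $\phi$ is nondecreasing},\qquad \omega=2\ \text{ otherwise}.$$
In particular, $\omega=1$ for the ReLU. The adversarial margin and the corresponding loss are
$$\ell_\varepsilon(f;x,y)=\min_{\|\eta\|_\infty\le\varepsilon}\ \min_{j\ne y}\,(f_y-f_j)(x+\eta),\qquad L^\varepsilon_\gamma(f)=\mathbb P_{\mathcal D}\big[\ell_\varepsilon(f;x,y)\le\gamma\big].$$

A *classifier* is any Borel map $h:\mathbb R^n\to[K]$. Its adversarial risk $L^\varepsilon(h)$ is the probability that $h(x+\eta)\ne y$ for some $\|\eta\|_\infty\le\varepsilon$. We write $L^\varepsilon(h;\mathcal D)$ when the distribution matters. A hat denotes the empirical version on $m$ independent samples.

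For a finite set $\mathcal G$ of classifiers, Hoeffding's inequality shows that, with probability at least $1-\nu$,
$$\max_{h\in\mathcal G}\big|L^\varepsilon(h)-\widehat L^\varepsilon(h)\big|\le\sqrt{\frac{\log(2|\mathcal G|/\nu)}{2m}}. \tag{1}$$
A compression bound applies (1) to a member of $\mathcal G$ that performs about as well as the network. This suggests the following quantity.

**Definition 1 (Compression length).** Fix $\phi$, $d$, $K$ and $\alpha\in(0,1/2)$. Let $B_\alpha(n,\gamma,\varepsilon)$ be the least value of $\log|\mathcal G|$ over sets $\mathcal G$ of classifiers with the following property. For every distribution and every normalized network $f$ of depth $d$, some $h\in\mathcal G$ satisfies
$$L^\varepsilon(h)\le L^\varepsilon_\gamma(f)+\alpha .$$

For empirical distributions, this is the consequence of compressibility that is used in [4]. The classifier $h$ need not be a network, and its choice may depend on the data. The proofs of all results are given in Appendix A.

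## 3 Main Results

We first isolate the property that makes linear classifiers compressible at every radius. We then show how much of it survives in networks, and finally that the resulting range is optimal.

### 3.1 Linear Classifier

For $g(x)=\langle w,x\rangle$, the perturbation $-\varepsilon\operatorname{sign}(w)$ is optimal at every input. It remains optimal after the coordinates of $w$ are subsampled. The compressed classifier therefore has to be accurate at only one point of each ball, and that point is fixed before sampling. The next definition gives an approximate version of this property.

**Definition 2 (Tilted function).** Let $t\in[-1,1]^n$. A function $g:\mathbb R^n\to\mathbb R$ is *$t$-tilted* if there are $\mu_v\ge0$ with $\sum_v\mu_v\le1$ such that
$$g(x+u)-g(x)\le\frac\omega2\sum_v\mu_v\big(|u_v|+t_vu_v\big)\qquad\text{for all }x,u .$$

Averages of $t$-tilted functions are $t$-tilted. If $g$ is $t$-tilted, then $-g$ is $(-t)$-tilted.

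**Lemma 1.** *If $g$ is $t$-tilted, then for every $x$,*
$$0\le g(x-\varepsilon t)-\min_{\|\eta\|_\infty\le\varepsilon}g(x+\eta)\le\frac{\omega\varepsilon}2\sum_v\mu_v(1-t_v^2)\le\frac{\omega\varepsilon}2 .$$

For a linear function with $\|w\|_1\le1$ we may take $t=\operatorname{sign}(w)$ and $\mu=|w|$, and the error vanishes.

### 3.2 Neural Networks

Fix two classes $y\ne j$. We regard $g=(f_y-f_j)/2$ as a network with one extra linear output neuron, whose weight vector $w$ has $\ell_1$-norm one.

Draw a random path backwards from this neuron. Each incoming edge is followed with probability equal to the absolute value of its weight, and with the remaining probability the path dies. A surviving path ends at an input $v$ and has a sign $\sigma$, the product of the signs of its weights. Let $\mu_v$ be the probability of ending at $v$, and put
$$\beta_v=\mathbb E[\sigma\mid v]=\frac{(W^1\cdots W^dw)_v}{(|W^1|\cdots|W^d||w|)_v},$$
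with $0/0=0$.

**Lemma 2.** *The function $g$ is $t$-tilted for $t=(2-\omega)\beta$.*

For a ReLU network, a single perturbation computed from the weights thus brings $f_y-f_j$ within $\varepsilon$ of its minimum on every ball.

Sampling paths destroys this structure. Paths of opposite sign that end at the same coordinate restrain the adversary, but a small sample will usually contain at most one of them. Step 3 of the following algorithm restores the restraint without changing the expected output, apart from rounding.

---

**Algorithm 1: $\mathrm{TreeCompress}(g,R,J)$**

**Require:** $g$ as above, and integers $R\ge2$, $J\ge1$.

1. Round each $\beta_v$ to a nearest multiple $\tilde\beta_v$ of $1/R$.
2. Starting from the output neuron, give each node $R$ independent children, each obtained by one step of the random path. An edge gets weight $\pm1/R$ according to the sign of the original weight, or $0$ if the step dies. Continue down to the inputs, keeping the original activations. Call the resulting tree network $g'$.
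3. With the sum taken over the leaves $l$ of surviving paths, set
$$g''(x)=g'(x)+\Big(1-\frac\omega2\Big)R^{-(d+1)}\sum_l\big(\tilde\beta_{v_l}-\sigma_l\big)x_{v_l}.$$

**Return:** the average $\hat g$ of $J$ independent copies of $g''$.

---

**Lemma 3.** *The output $\hat g$ is always $\tilde t$-tilted, for the nonrandom vector $\tilde t=(2-\omega)\tilde\beta$. It belongs to a set, independent of $g$, of log-cardinality at most $JR^{d+1}\log(27nR)$. For every fixed $x\in[-2,2]^n$ and $u>0$,*
$$\mathbb P\Big[|\hat g(x)-g(x)|>\frac{2d+5}{\sqrt R}+u\Big]\le2e^{-Ju^2/32}.$$

These lemmas give the positive side of the threshold.

**Theorem 1.** *If $\omega\varepsilon<\gamma$, then $B_\alpha(n,\gamma,\varepsilon)\le C\log n$, where $C$ depends only on $d$, $K$, $\alpha$ and $\gamma-\omega\varepsilon$. For all $\gamma>0$ and $\varepsilon\le1$, we have $B_\alpha(n,\gamma,\varepsilon)\le C'n\log n$, where $C'$ depends only on $d$, $K$ and $\gamma$.*

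The constant $C$ grows at least exponentially with the depth. For a risk bound this cost can be avoided, and the bound then applies to the original network.

**Theorem 2.** *Let $\omega\varepsilon<\gamma$. With probability at least $1-\nu$, every normalized network $f$ of depth $d$ satisfies*
$$L^\varepsilon_0(f)\le\widehat L^\varepsilon_\gamma(f)+O\left(\frac{K^{3/2}}{\gamma-\omega\varepsilon}\sqrt{\frac{d+\log n}m}+\sqrt{\frac{\log(2/\nu)}m}\right).$$

For a fixed number of classes, this removes every sparsity parameter from [4, Theorem 3] and enlarges its range of radii by a factor of four.

### 3.3 Lower Bound

We construct distributions $P_s$ indexed by sign vectors $s$. A network will separate $P_s$ from $P_{-s}$ with margin almost $\varepsilon$. At the same time, two distributions whose indices differ in a small fraction of positions can be coupled within distance $2\varepsilon$.

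**One block.** For integers $q\ge1$ and $k\ge3$, define on $[-1,1]^k$
$$\rho(u)=1-u^{2q},\qquad z_v=\frac1{\sqrt k}\sum_{u\ne v}x_u,\qquad \psi(x)=-\sum_{v=1}^k\rho'(x_v)\tanh(qz_v).$$
Note that $|\psi|\le2qk$. Adding a small multiple of $\psi$ to the uniform density pushes $\bar x$ away from zero. A vector field $b$ on a cube is called *tangent* if $b_v=0$ whenever $x_v=\pm1$.

**Lemma 4.** *Let $x$ be uniform on $[-1,1]^k$.*

1. *$\mathbb E[\psi\mid x_v]=0$ for every $v$.*
2. *The number $\chi=\mathbb E\big[\psi(x)\,|\bar x|\big]$ satisfies $\lim_{q\to\infty}\lim_{k\to\infty}\chi=1$.*
3. *For every $O\subseteq[k]$ with $|O|\le2$, there is a smooth tangent field $b$ with*
$$\operatorname{div}b=-\psi,\qquad |b_v|\le\mathbf 1(v\notin O)+16q^2/\sqrt k .$$

The last statement says that the same change of density can be produced while barely moving two prescribed coordinates. We arrange the blocks so that two such exceptions suffice.

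**Lemma 5.** *For all $k\ge r\ge3$ there is $\lambda>0$ such that, for all large $n$, there is a family $\mathcal E$ of $k$-subsets of $[n]$, called blocks, with these properties:*

1. *The number $M$ of blocks is even, and $rn/(2k)\le M\le n$.*
2. *Each coordinate lies in at most $r$ blocks, and two blocks share at most one coordinate.*
3. *In every subfamily of at most $\lambda n$ blocks, each block can be assigned $k-2$ of its coordinates so that no coordinate is assigned twice.*

**Parameters.** Fix $\kappa\in(0,1)$ and $\Lambda\ge1$. Put $\tau=\kappa/10$ and $r=\lceil32\Lambda^2/\tau^2\rceil$. Let $\zeta_k=\mathbb P[|x_2+\dots+x_k|\le1]$ for uniform $x$, so that $\zeta_k\to0$. Choose first $q$ and then $k\ge r$ so large that
$$\chi\ge1-\tau,\qquad 16rq^2/\sqrt k\le\tau,\qquad r\zeta_k^2\le1 .$$
Set $p=\tau/(rk)$ and $\varepsilon_0=p^2/(2qk)$. For $0<\varepsilon\le\varepsilon_0$, let
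$$N=\lfloor pM\rfloor,\qquad \Delta=\frac{\varepsilon(1-\tau)^2}{p(1+\tau)} .$$
These choices give
$$\Delta|\psi|\le p,\qquad \Delta p\ge(1-3\tau)\varepsilon,\qquad Nrk\le\tau M. \tag{2}$$

**The distributions.** A *matching* is a set of pairwise disjoint blocks. Matchings of size $N$ exist by (2). For $s\in[-1,1]^{\mathcal E}$, a sample from $P_s$ is generated in two steps. First choose a uniformly random matching $\mathcal M$ of size $N$. Then draw $x\in[-1,1]^n$ with density
$$\prod_{e\in\mathcal M}\big(1+\Delta s_e\psi(x_e)\big)$$
relative to the uniform distribution. We also define
$$F_s(x)=\frac1M\sum_{e\in\mathcal E}s_e|\bar x_e|,\qquad \Sigma=\Big\{s\in\{\pm1\}^{\mathcal E}:\ \sum_es_e=0\Big\}.$$

From here on, the constant $c>0$ and the meaning of "large $n$" depend only on $\kappa$ and $\Lambda$.

**Lemma 6.** *Let $n$ be large, $s\in\Sigma$ and $x\sim P_s$. With probability at least $1-2e^{-c\varepsilon^2n}$,*
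$$\min_{\|\eta\|_\infty\le\Lambda\varepsilon}F_s(x+\eta)>(1-\kappa)\varepsilon .$$

**Lemma 7.** *If $s,s'\in\{\pm1\}^{\mathcal E}$ differ in at most $\lambda n$ positions, then there is a coupling of $x\sim P_s$ and $x'\sim P_{s'}$ with $\|x-x'\|_\infty\le2\varepsilon$ almost surely.*

Let $\mathcal D_s$ have a uniform label in $\{1,2\}$, with $x\sim P_s$ for label 1 and $x\sim P_{-s}$ for label 2. We can now state the main lower bound.

**Theorem 3.** *Let $\phi$ be the ReLU or the absolute value. For every $\kappa\in(0,1)$ and $\Lambda\ge1$ there are $\varepsilon_0,c>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $\gamma\le(1-\kappa)\omega\varepsilon$ and all large $n$.*

1. *For every $s\in\Sigma$, some normalized two-layer network $f_s$ has $L^{\Lambda\varepsilon}_\gamma(f_s)\le2e^{-c\varepsilon^2n}$ on $\mathcal D_s$.*
2. *Every classifier $h$ has $L^\varepsilon(h;\mathcal D_s)\ge1/2$ for all but an $e^{-cn}$ fraction of the $s\in\Sigma$.*
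3. *Every classifier $h$ that depends on at most $cn$ coordinates has $L^\varepsilon(h;\mathcal D_s)\ge1/2$ for every $s\in\Sigma$.*

Since $\Lambda$ is arbitrary, it does not help to require that the original network withstand a much stronger attack. Statement 3 excludes pruning to $o(n)$ weights, even when it is followed by arbitrary retraining.

**Corollary 1.** *Consider binary ReLU networks of fixed depth $d\ge2$. Fix $\gamma,\varepsilon\in(0,1/2)$ and let $n\to\infty$.*

- *If $\varepsilon<\gamma$, then $B_{1/4}(n,\gamma,\varepsilon)=\Theta(\log n)$.*
- *If $\gamma\le(1-\kappa)\varepsilon$ and $\varepsilon\le\varepsilon_0(\kappa)$, then $\Omega(n)\le B_{1/4}(n,\gamma,\varepsilon)\le O(n\log n)$.*

For the absolute value, Theorems 1 and 3 place the jump at $\varepsilon=\gamma/2$. The gain over the Lipschitz argument is therefore due exactly to monotonicity.

The lower bound also covers compression on the training set only, as in [4]. Given $\mathcal G$ with $\log|\mathcal G|<cn$, choose $s$ on which all of its members fail. Suppose $\log(2|\mathcal G|)\ll m\ll e^{c\varepsilon^2n}$. Then, with high probability, $\widehat L^\varepsilon_\gamma(f_s)=0$, while by (1) every member of $\mathcal G$ has empirical adversarial risk at least $1/2-o(1)$.

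The networks $f_s$ have sparsity measure $\big(\sum_j(\bar s_1^j\bar s_2^j)^{1/2}\big)^2=\Theta(n)$ in the notation of [4]. Thus this measure is unnecessary below the critical radius, whereas above it the compression length can be linear in it.

**Corollary 2.** *In the setting of Corollary 1, consider the distributions on which some normalized network has $L^\varepsilon_\gamma\le1/20$. Each of the following quantities is $O(\log n)$ in the first case of that corollary and $\Omega(n)$ in the second:*

1. *the least $A$ for which there is a prior $\Pi$ on classifiers such that every such distribution admits a posterior $Q$ with $\mathbb E_{h\sim Q}L^\varepsilon(h)\le1/4$ and $\mathrm{KL}(Q\|\Pi)\le A$;*
2. *the number of samples needed by a purely 1-differentially private learner, proper or not, to achieve adversarial risk at most $1/4$ with probability $2/3$.*

We close with two limitations. First, our value of $\varepsilon_0$ is very small, and we do not determine the critical margin for large radii. Some restriction is needed. If both labels occur with adversarial margin above $\gamma$, then $\gamma<2(1-\varepsilon)$, because $f_1-f_2$ is 2-Lipschitz. Second, Theorem 3 is not a lower bound for unrestricted learning or for uniform convergence. We leave open the exact ratio up to which a bound like Theorem 2 holds.

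## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff, S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

[2] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

[3] P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

[4] E. R. Balda, A. Behboodi, N. Koep, R. Mathar. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698, 2019.

[5] A. Barron, J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[6] M. Barsbey, A. H. Ribeiro, U. Şimşekli, T. Birdal. On the interaction of compressibility and adversarial robustness. arXiv:2507.17725, 2025.

[7] E. Baumann. Optimal centered forms. *BIT*, 28, 1988.

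[8] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

[9] S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8, 2012.

[10] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[11] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[12] I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 40, 2011.

[15] J. Khim, P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

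[16] D. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1, 1966.

[17] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

[18] B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.

[19] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[20] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[21] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

[22] W. Mustafa, Y. Lei, M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.

[23] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

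[24] J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[25] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

## A Deferred Proofs

We use McDiarmid's inequality [13] in the following form. Suppose that changing the $i$-th of several independent arguments changes $X$ by at most $c_i$. Then each of the events $X\ge\mathbb EX+u$ and $X\le\mathbb EX-u$ has probability at most $\exp(-2u^2/\sum_ic_i^2)$.

**Proof of Lemma 1.** The first inequality holds because $-\varepsilon t$ is an admissible perturbation. For the second, apply Definition 2 at the point $x+\eta$ with $u=-\eta-\varepsilon t$. The quantity $|u_v|+t_vu_v$ is convex in $\eta_v$ and equals $\varepsilon(1-t_v^2)$ at both endpoints $\eta_v=\pm\varepsilon$. ∎

**Proof of Lemma 2.** Compare the network at $x$ and at $x+u$. At each neuron, the change of the output is the change of the pre-activation times a difference quotient in $[1-\omega,1]$. This interval is closed under multiplication. Expanding layer by layer gives
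$$g(x+u)-g(x)=\mathbb E[\sigma a\,u_v], \tag{3}$$
where $a\in[1-\omega,1]$ is the product of the quotients along the random path, and dead paths contribute zero.

Put $\theta=1-\omega/2$, so that $|a-\theta|\le\omega/2$. Then (3) is at most
$$\sum_v\mu_v\Big(\frac\omega2|u_v|+\theta\beta_vu_v\Big).$$
For both values of $\omega$ we have $\theta\beta_v=\frac\omega2t_v$. ∎

**Proof of Lemma 3.** *Tilt.* Apply (3) to the tree network $g'$ and add the correction. This gives
$$g''(x+u)-g''(x)=R^{-(d+1)}\sum_l\big(\sigma_l(a_l-\theta)+\theta\tilde\beta_{v_l}\big)u_{v_l}\le\frac\omega2R^{-(d+1)}\sum_l\big(|u_{v_l}|+\tilde t_{v_l}u_{v_l}\big).$$
There are at most $R^{d+1}$ leaves, so $g''$ is $\tilde t$-tilted. Hence so is $\hat g$.

*Counting.* Pad dead branches with zero weights. A copy of $g''$ is then determined by at most $2R^{d+1}$ edge signs in $\{-1,0,1\}$, together with a pair $(v,\tilde\beta_v)$ at each leaf. There are at most $n(2R+1)\le3nR$ such pairs. This gives at most $(27nR)^{R^{d+1}}$ possibilities for each copy.

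*Accuracy.* On $[-2,2]^n$, all neurons take values in $[-2,2]$. If the children of a node carried their exact values, its pre-activation would be an unbiased average of $R$ independent terms bounded by 2. Each level therefore adds at most $2/\sqrt R$ to the expected absolute error, and
$$\mathbb E|g'(x)-g(x)|\le2(d+1)/\sqrt R. \tag{4}$$

Each root-to-leaf path has the law of the random path. So the correction, with $\beta$ in place of $\tilde\beta$, has mean zero. Grouped by the children of the root, it is an average of $R$ independent identically distributed terms bounded by 2. Its expected absolute value is thus at most $2/\sqrt R$. Rounding adds at most $1/R$.

It follows that $|\mathbb Eg''(x)-g(x)|\le(2d+5)/\sqrt R$. Since $|g''(x)|\le4$, Hoeffding's inequality completes the proof. ∎

**Proof of Theorem 1.** Put $\delta=(\gamma-\omega\varepsilon)/2$ and choose
$$R=\max\{2,\lceil(4d+10)^2/\delta^2\rceil\},\qquad J=\lceil128\,\delta^{-2}\log(2K/\alpha)\rceil .$$
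For $y<j$, compress $g_{yj}=(f_y-f_j)/2$ to $\hat g_{yj}$, and put $\hat g_{jy}=-\hat g_{yj}$. Let $h(x)$ be the label $y$ with $\hat g_{yj}(x)>0$ for all $j\ne y$. There is at most one such label, and if there is none we set $h(x)=1$. The possible classifiers form a fixed set of log-cardinality at most $K^2JR^{d+1}\log(27nR)$.

Fix $(x,y)$ with $\ell_\varepsilon(f;x,y)>\gamma$, and fix $j\ne y$. Let $\tilde t$ be the tilt of $\hat g_{yj}$. The point $x-\varepsilon\tilde t$ is not random, and $g_{yj}$ exceeds $\gamma/2$ there. By Lemma 3, except with probability $\alpha/K$,
$$\hat g_{yj}(x-\varepsilon\tilde t)>\gamma/2-\delta=\omega\varepsilon/2 .$$
In that case Lemma 1 shows that $\hat g_{yj}>0$ on the whole ball around $x$. A union bound over $j$ and an average over $(x,y)$ give $\mathbb E\,L^\varepsilon(h)\le L^\varepsilon_\gamma(f)+\alpha$. Some outcome of the sampling achieves this bound.

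For the second statement, omit step 3 of the algorithm. Then $g_{yj}$ and $\hat g_{yj}$ are both 1-Lipschitz for the $\ell_\infty$-norm. Choose $R$ so that (4) is at most $\gamma/8$. Cover $[-2,2]^n$ by $\lceil16/\gamma\rceil^n$ balls of radius $\gamma/8$. By Hoeffding's inequality and a union bound, some average of $J=O_\gamma(n)$ copies has error at most $\gamma/4$ at every center. Its error is then at most $\gamma/2$ everywhere, so $L^\varepsilon(h)\le L^\varepsilon_\gamma(f)$. ∎

**Proof of Theorem 2.** Let $t^{yj}$ be the tilt of $(f_y-f_j)/2$ from Lemma 2, and define
$$\ell^*(f;x,y)=\min_{j\ne y}\,(f_y-f_j)(x-\varepsilon t^{yj}).$$
Lemma 1 gives $\ell^*-\omega\varepsilon\le\ell_\varepsilon\le\ell^*$. Let $\Phi$ equal 1 below $\omega\varepsilon$, equal 0 above $\gamma$, and be linear in between. Then
$$\mathbf 1(\ell_\varepsilon\le0)\le\Phi(\ell^*)\le\mathbf 1(\ell_\varepsilon\le\gamma).$$
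Let $\widehat{\mathfrak R}$ be the empirical Rademacher complexity of the functions $\ell^*$. The standard Rademacher bound and the contraction lemma [20, Theorem 3.3 and Lemma 5.7] give
$$L_0^\varepsilon(f)\le\widehat L^\varepsilon_\gamma(f)+\frac{2\widehat{\mathfrak R}}{\gamma-\omega\varepsilon}+3\sqrt{\frac{\log(2/\nu)}{2m}} .$$

We now use [11, Theorem 2]. It concerns real-valued depth-$d$ networks on $[-1,1]^n$ with a 1-Lipschitz activation vanishing at zero, in which each neuron of layer $i$ has incoming $\ell_1$-norm at most $M_i$. Their empirical Rademacher complexity is at most $2\prod_iM_i\sqrt{(d+1+\log n)/m}$.

For any fixed $\|\eta\|_\infty\le1$, the map $x\mapsto(f_y-f_j)(x+\eta)$ is such a network of depth $d+1$ on the input $(x,1)$. Its first and last layers have norm at most 2, and the others have norm at most 1. The complexity of a pointwise minimum of classes is at most the sum of their complexities [20, Lemma 9.1]. If $m_y$ samples have label $y$, we obtain
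$$\widehat{\mathfrak R}\le O\Big(\frac{K-1}m\sum_y\sqrt{m_y(d+\log n)}\Big)\le O\Big(K^{3/2}\sqrt{\frac{d+\log n}m}\Big).\qquad∎$$

**Proof of Lemma 4.** *Statement 1.* The variable $z_v$ is symmetric and independent of $x_v$, and $\mathbb E\rho'(x_v)=0$. Condition on one coordinate $x_u$. The term $v=u$ of $\psi$ has mean zero because $\tanh$ is odd. Every other term has mean zero after integrating over $x_v$.

*Statement 2.* Integrate the $v$-th term by parts in $x_v$. Since $\rho(\pm1)=0$ and $\partial_v|\bar x|=\operatorname{sign}(\bar x)/k$, symmetry gives
$$\chi=\mathbb E\big[\rho(x_1)\tanh(qz_1)\operatorname{sign}(\bar x)\big].$$
The signs of $\bar x$ and $z_1$ can differ only if $|z_1|\le k^{-1/2}$. Therefore
$$\chi=\Big(1-\frac1{2q+1}\Big)\mathbb E\tanh(q|z_1|)+O(q/\sqrt k).$$
As $k\to\infty$, the variable $z_1$ converges in law to a Gaussian of variance $1/3$. The claim follows by letting $q\to\infty$.

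*Statement 3.* For each $v$ we construct a tangent field with divergence $\rho'(x_v)\tanh(qz_v)$, and we take $b$ to be the sum of these fields.

If $v\notin O$, take the field whose only nonzero component is the $v$-th, equal to $\rho(x_v)\tanh(qz_v)$. It is bounded by 1.

If $v\in O$, reveal the other coordinates in increasing order. This writes the mean-zero function $\tanh(qz_v)$ as a sum $\sum_{u\ne v}D_u$ of martingale differences. Each $D_u$ is smooth and does not depend on $x_v$. It satisfies $|D_u|\le2q/\sqrt k$ and $\int_{-1}^1D_u\,dx_u=0$. Take the field whose $u$-th component, for $u\ne v$, is
$$\rho'(x_v)\int_{-1}^{x_u}D_u ,$$
where the integral is in the $u$-th variable. Its $v$-th component is zero. This field is tangent and has the required divergence, and its components are at most $8q^2/\sqrt k$ in absolute value. At most two such fields occur. ∎

**Proof of Lemma 5.** Leaving fewer than $k$ coordinates unused affects only the constants, so assume that $k$ divides $n$. Take $r$ independent uniform permutations of $[n]$, and cut each into consecutive blocks of size $k$.

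Fix $i$ of these blocks, with $ki\le n/2$, and reveal their entries one at a time. Each entry repeats an earlier one with conditional probability at most $2ki/n$. If the blocks cover fewer than $(k-2)i$ coordinates, then there are at least $2i$ repetitions. The probability that this happens for some $i$ blocks is at most
$$\binom{rn/k}{i}2^{ki}\Big(\frac{2ki}n\Big)^{2i}\le\Big(\frac{12\,rk2^k\,i}{n}\Big)^i .$$
For $\lambda=1/(48rk2^k)$, the sum over $1\le i\le\lambda n$ is at most $1/3$.

The expected number of pairs of blocks sharing at least two coordinates is at most
$$\Big(\frac{rn}k\Big)^2\binom k2\frac{k(k-1)}{n(n-1)}\le r^2k^2 .$$
By Markov's inequality, some outcome has at most $3r^2k^2$ such pairs and also has the property that any $i\le\lambda n$ blocks cover at least $(k-2)i$ coordinates.

Delete one block from each such pair, and one more if necessary to make $M$ even. This gives statements 1 and 2 for large $n$. Statement 3 follows from Hall's theorem, applied to $k-2$ copies of each block. ∎

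**Proof of Lemma 6.** Condition on $\mathcal M$ throughout. The coordinates split into at most $n$ independent groups: the blocks of $\mathcal M$ and the remaining single coordinates.

*The mean.* A block $e\notin\mathcal M$ meets each group in at most one coordinate. By Lemma 4(1), $x_e$ is therefore uniform. For $e\in\mathcal M$, the mean of $|\bar x_e|$ is its mean under the uniform distribution plus $\Delta s_e\chi$. Since $\sum_es_e=0$, and $N\ge(1-\tau)pM$ for large $n$, we get from (2)
$$\mathbb E F_s=\Delta\chi N/M\ge(1-5\tau)\varepsilon .$$

*The effect of an attack.* Let $\|\eta\|_\infty\le\Lambda\varepsilon$. If $|\bar x_e|>\Lambda\varepsilon$, then
$$|\bar x_e+\bar\eta_e|-|\bar x_e|=\operatorname{sign}(\bar x_e)\,\bar\eta_e .$$
Otherwise the two sides differ by at most $2\Lambda\varepsilon$. Hence $|F_s(x+\eta)-F_s(x)|\le\Lambda\varepsilon A(x)$, where
$$A(x)=\frac1{Mk}\sum_v\Big|\sum_{e\ni v}s_e\operatorname{sign}(\bar x_e)\Big|+\frac2M\sum_e\mathbf 1\big(|\bar x_e|\le\Lambda\varepsilon\big).$$

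Each summand depends on at most $rk$ coordinates. By (2), the joint density of any $rk$ coordinates, relative to the uniform distribution, is at most $(1+p)^{rk}\le e^\tau\le2$. So it suffices to bound the summands for uniform $x$ and to double the result.

For uniform $x$, condition on $x_v$. The signs of the blocks through $v$ are then independent, and each has mean at most $\zeta_k$ in absolute value. Their signed sum has second moment at most $r+r^2\zeta_k^2\le2r$. Also $\mathbb P[|\bar x_e|\le\Lambda\varepsilon]\le k\Lambda\varepsilon$, because a sum of independent uniform variables on $[-1,1]$ has density at most $1/2$. Using $Mk\ge rn/2$, we obtain
$$\Lambda\,\mathbb EA\le\frac{4\sqrt2\,\Lambda}{\sqrt r}+4k\Lambda^2\varepsilon\le2\tau ,$$
by the choice of $r$ and $\varepsilon_0$.

*Concentration.* Changing one group affects at most $rk$ blocks. It changes $F_s$ by at most $rk/M$ and $A$ by at most $4rk/M$, and both quantities are $O(1/n)$. By McDiarmid's inequality, except with probability $2e^{-c\varepsilon^2n}$, we have
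$$F_s(x)\ge(1-6\tau)\varepsilon\qquad\text{and}\qquad \Lambda A(x)\le3\tau .$$
On this event, $F_s(x+\eta)\ge(1-9\tau)\varepsilon>(1-\kappa)\varepsilon$ for every admissible $\eta$. ∎

**Proof of Lemma 7.** Let $T$ be the set of blocks on which $s$ and $s'$ differ. Use Lemma 5(3) to assign $k-2$ coordinates to each $e\in T$. Let $b^e$ be the field of Lemma 4(3) on the coordinates of $e$, where $O$ consists of the two coordinates not assigned to $e$. Every coordinate is assigned at most once and lies in at most $r$ blocks. Thus
$$\sum_{e\in T}|b^e_v|\le1+16rq^2/\sqrt k\le1+\tau\qquad\text{for every }v. \tag{5}$$

*A continuity equation.* For $t\in[0,1]$, put $s(t)=(1-t)s+ts'$ and $w_e=1+\Delta s_e(t)\psi(x_e)$. With the sums taken over matchings, define
$$Z_i=\sum_{|\mathcal M|=i}\ \prod_{e\in\mathcal M}w_e,\qquad Z^e=\sum_{|\mathcal M|=N,\ \mathcal M\ni e}\ \prod_{e'\in\mathcal M\setminus\{e\}}w_{e'} .$$
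The density of $P_{s(t)}$ is $Z_N$, up to a factor independent of $t$ and $x$. Moreover,
$$\partial_tZ_N=\Delta\sum_{e\in T}(s'_e-s_e)\,\psi(x_e)\,Z^e .$$
The function $Z^e$ does not depend on $x_e$, so $\operatorname{div}(Z^eb^e)=-\psi(x_e)Z^e$. Therefore
$$\partial_tZ_N+\operatorname{div}(Z_NV_t)=0,\qquad\text{where}\quad V_t=\Delta\sum_{e\in T}(s'_e-s_e)\frac{Z^e}{Z_N}\,b^e. \tag{6}$$

*The speed.* A matching of size $N-1$ can be extended by at least $M-Nrk\ge(1-\tau)M$ blocks. Each of them has weight at least $1-p\ge1-\tau$. Every matching of size $N$ arises from exactly $N$ such extensions. Hence
$$NZ_N\ge(1-\tau)^2MZ_{N-1}\ge(1-\tau)^2MZ^e .$$
Combining this with (5) and $N\le pM$ gives
$$\|V_t\|_\infty\le\frac{2\Delta p(1+\tau)}{(1-\tau)^2}=2\varepsilon .$$

*The coupling.* The field $V_t$ is smooth and tangent. Its flow $X_t$ therefore consists of diffeomorphisms of the cube. By (6) and Liouville's formula, $Z_N(t,X_t(x))\det DX_t(x)$ is constant in $t$. Thus $X_1$ maps $P_s$ to $P_{s'}$, and $\|X_1(x)-x\|_\infty\le2\varepsilon$. ∎

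**Proof of Theorem 3.** *Statement 1.* Use the hidden neurons $\phi(\bar x_e)$ and $\phi(-\bar x_e)$ for $e\in\mathcal E$. The first output averages the $M$ neurons with $s_e=1$, and the second averages the $M$ neurons with $s_e=-1$. All columns have $\ell_1$-norm one. Both averages are nonnegative, so the final activation leaves them unchanged.

Since $\phi(u)+\phi(-u)=\omega|u|$, the difference of the two outputs is $\omega F_s$. Now apply Lemma 6 to $s$ and to $-s$, noting that $F_{-s}=-F_s$.

*Statement 2.* Fix $h$. For a distribution $P$ of inputs, let $E_y(P)$ be the probability that $h$ differs from $y$ somewhere within distance $\varepsilon$ of $x\sim P$.

Suppose that $s$ and $s'$ differ in at most $\lambda n$ positions. In the coupling of Lemma 7, the midpoint of $x$ and $x'$ is within $\varepsilon$ of both points, and it receives only one label. Hence
$$E_1(P_s)+E_2(P_{s'})\ge1. \tag{7}$$

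Let $\mathcal A=\{s\in\{\pm1\}^{\mathcal E}:L^\varepsilon(h;\mathcal D_s)<1/2\}$. Suppose that $s,s'\in\mathcal A$ and that $s$ is within Hamming distance $\lambda n$ of $-s'$. Applying (7) to the pairs $(s,-s')$ and $(s',-s)$ gives
$$L^\varepsilon(h;\mathcal D_s)+L^\varepsilon(h;\mathcal D_{s'})\ge1,$$
which is a contradiction. So $\mathcal A$ and $-\mathcal A$ are at distance more than $\lambda n$.

Assume that $\mathcal A$ is nonempty, and let $H$ be the Hamming distance from a uniform sign vector to $\mathcal A$. Then $H=0$ on $\mathcal A$ and $H>\lambda n$ on $-\mathcal A$. On one of these two sets, $H$ deviates from its mean by at least $\lambda n/2$ in a fixed direction. The two sets have the same size and $M\le n$. McDiarmid's inequality therefore gives
$$2^{-M}|\mathcal A|\le e^{-\lambda^2n/2}.$$
Since $|\Sigma|\ge2^M/(M+1)$, the fraction of $\Sigma$ that lies in $\mathcal A$ is at most $(n+1)e^{-\lambda^2n/2}\le e^{-cn}$.

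*Statement 3.* Suppose that $h$ depends only on a set $I$ of at most $\lambda n/r$ coordinates. Let $T$ consist of the blocks meeting $I$, so that $|T|\le\lambda n$. Obtain $s'$ from $s$ by flipping the signs on $T$.

The law of $x_I$ depends only on the signs on $T$, because the density factors of the other blocks integrate to one. Hence $E_2(P_{s'})=E_2(P_{-s})$, and (7) gives $L^\varepsilon(h;\mathcal D_s)\ge1/2$. ∎

**Proof of Corollary 1.** Both upper bounds follow from Theorem 1.

For the linear lower bound, apply Theorem 3 with $\Lambda=1$, and pad $f_s$ to depth $d$ with identity matrices. If $\log|\mathcal G|<cn$, then for some $s$ every member of $\mathcal G$ has risk at least $1/2$ on $\mathcal D_s$. On the other hand, $L^\varepsilon_\gamma(f_s)\to0$.

For the logarithmic lower bound, let $x$ be uniform on $\{\pm1\}^n$, and label it by the sign of $x_v$. The network $(\phi(x_v),\phi(-x_v))$ has adversarial margin $1-\varepsilon>\gamma$. A classifier of risk at most $1/4$, viewed as a $\pm1$-valued function, has correlation at least $1/2$ with $x_v$. By Bessel's inequality, this holds for at most four values of $v$. So $|\mathcal G|\ge n/4$. ∎

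**Proof of Corollary 2.** In the first case, take $\mathcal G$ from Theorem 1 with $\alpha=1/20$. For each distribution under consideration, it contains a classifier of risk at most $1/10$. A uniform prior on $\mathcal G$ and a point mass as posterior prove the upper bound in statement 1.

For statement 2, use the exponential mechanism as in [14]. That is, output $h\in\mathcal G$ with probability proportional to $\exp(-m\widehat L^\varepsilon(h)/2)$. Changing one sample changes each weight and their sum by a factor of at most $e^{1/2}$, so this rule is 1-differentially private. Its empirical risk exceeds the minimum by more than $1/20$ with probability at most $|\mathcal G|e^{-m/40}$. Together with (1), this shows that $m=O(\log n)$ samples suffice.

In the second case, let $\mathcal H_s=\{h:L^\varepsilon(h;\mathcal D_s)<1/2\}$. By Theorem 3(2) and averaging, every distribution $\Pi$ on classifiers has some $s\in\Sigma$ with $\Pi(\mathcal H_s)\le e^{-cn}$. A posterior of mean risk at most $1/4$ has $Q(\mathcal H_s)\ge1/2$. The data processing inequality then gives $\mathrm{KL}(Q\|\Pi)\ge cn/2-\log2$.

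Finally, let $\Pi$ be the output distribution of a private learner on one fixed sample of size $m$, and choose $s$ as above. Any other sample differs from the fixed one in at most $m$ entries. The learner therefore outputs a member of $\mathcal H_s$ with probability at most $e^{m-cn}$ on every sample. Success on $\mathcal D_s$ with probability $2/3$ requires $m\ge cn-\log(3/2)$. ∎
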